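\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{times}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\real}{\mathbf{R}}
\newcommand{\Hilbert}{\mathcal{H}}
\newcommand{\povm}{\mathcal{P}o}
\newcommand{\class}{\mathcal{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Mre}{\mathbf{M}}
\newcommand{\Nre}{\mathbf{N}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\ptheta}{\mathcal{P}(\Theta)}
\newcommand{\pfin}{\mathcal{P}_{0}(\Theta)}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Quantum Minimax Theorem by Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantum minimax theorem, due to Tanaka, identifies the minimax risk of a quantum statistical decision problem with the supremum of its Bayes risks.
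It allows any Hilbert space, any closed convex set of measurements and lower semicontinuous losses that may be infinite.
We give a short direct proof.
We minimize a finite sum of squared excess risks and use the excesses of the minimizer as the weights of a prior.
No separation theorem or earlier minimax theorem is quoted, and the compactness of the set of measurements is proved as well.
The argument needs no topology on the parameter space and no regularity of the model.
Least favorable priors for continuous losses are recovered in a few lines.
\end{abstract}

\section{Introduction}

In quantum statistical inference, the statistician chooses the measurement as well as the rule that turns data into a decision.
Holevo~\cite{Holevo1973,Holevo1976} described both choices by one positive operator-valued measure (POVM), and in this way carried Wald's decision theory~\cite{Wald} over to quantum systems.
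A POVM $\Mre$ has a risk $R_{\Mre}(\theta)$ at each value of the parameter.
We may judge it by its largest risk or by its average risk under a prior $\pi$.
The quantum minimax theorem of Tanaka~\cite{Tanaka} connects the two criteria:
\[
\inf_{\Mre\in\class}\sup_{\theta\in\Theta}R_{\Mre}(\theta)
=\sup_{\pi}\inf_{\Mre\in\class}\int R_{\Mre}(\theta)\,\pi(\rmd\theta).
\]
Here $\class$ is a closed convex set of POVMs, the parameter and decision spaces are compact metric spaces, the model satisfies a regularity condition, and the loss is lower semicontinuous.

The original proof has several stages.
For a continuous loss, operator inequalities show that the risk functions are equicontinuous, and then that they form a compact subset of $C(\Theta)$.
A comparison theorem of Le~Cam~\cite{LeCam1964} gives the equality in this case.
A further compactness argument extends it to lower semicontinuous losses.

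In the present paper, we replace these stages by one minimization and one derivative.
The proof has three features.
\begin{enumerate}[(i)]
\item It treats lower semicontinuous losses directly, infinite values included.
\item It is self-contained, apart from four textbook facts, none of which concerns games, decision problems or POVMs.
\item It never compares the states at two parameter values, so it applies to an arbitrary family of states.
\end{enumerate}

To see the idea, let us take a discrimination problem from D'Ariano, Sacchi and Kahn~\cite{DSK}.
Alice sends Bob one of the states
\[
\rho_{1}=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
\rho_{2}=\begin{pmatrix}1/2&0\\0&1/2\end{pmatrix},
\]
and Bob's risk is his probability of naming the wrong one.
If the POVM element for the answer $1$ has diagonal entries $x,y\in[0,1]$, the risks are $R(1)=1-x$ and $R(2)=(x+y)/2$.
Suppose that Bob wants both risks to be at most $c\ge0$.
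He forms the excesses $a_{i}=\max\{R(i)-c,0\}$ and minimizes $a_{1}^{2}+a_{2}^{2}$.
For $c\ge1/3$ the minimum is zero and he succeeds.
For $c<1/3$ the minimizer has
\[
(a_{1},a_{2})=\frac{1-3c}{5}\,(1,2).
\]
Normalizing these excesses gives Alice the prior $(1/3,2/3)$.
Under it, every POVM has average risk $(1+y)/3>c$.
Thus least squares either meets the target or produces a prior under which the target cannot be met even on average.
The same alternative proves the general theorem.

The ingredients have a long history in game theory and classical statistics.
Squared positive parts were used for matrix games by Brown and von~Neumann~\cite{BvN} and for more general games by Nikaid\^{o}~\cite{Nikaido}.
The computation closest to ours is Calder's recent version~\cite{Calder} of Nikaid\^{o}'s proof, which treats a continuous payoff on two compact convex subsets of Euclidean spaces and varies both strategies.
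We vary only the measurement.
Finitely supported priors and continuous minorants of the loss are standard in Le~Cam's theory~\cite{LeCam1986}, and the compactness of the set of POVMs is due to Holevo~\cite{Holevo1976}.
Our contribution is to combine these ideas so that the intermediate results of~\cite{Tanaka} are no longer needed.

Section~\ref{sec:pre} lists the facts that we quote.
Section~\ref{sec:qsdt} fixes the setting and proves compactness.
The theorem is proved in Section~\ref{sec:main}, and least favorable priors are treated in Section~\ref{sec:lfp}.
After the concluding remarks, the Appendix gives a model that is covered here but not in~\cite{Tanaka}.

\section{Preliminary}
\label{sec:pre}

Let $X$ be a compact metric space and $C(X)$ the space of real continuous functions on it.
Measures are positive Borel measures, and $\mu[f]$ stands for $\int f\,\rmd\mu$.
The weak topology on finite measures is the weakest one that makes $\mu\mapsto\mu[f]$ continuous for all $f\in C(X)$.
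Let $\Hilbert$ be a complex Hilbert space, not necessarily separable, and $L_{1}(\Hilbert)$ the space of trace-class operators with the trace norm $\norm{\cdot}_{1}$.
We use the following facts (see, e.g., \cite{AB} for the first three and \cite{RS} for the last).

\begin{enumerate}
\item[(F1)] A product of compact spaces is compact.
\item[(F2)] A finite measure on $X$ is determined by its values $\mu[f]$, $f\in C(X)$.
The measures of a given finite total mass form a compact metrizable space in the weak topology.
\item[(F3)] A lower semicontinuous function $h:X\to[0,\infty]$ is the pointwise limit of an increasing sequence of nonnegative functions in $C(X)$.
\item[(F4)] Every bounded linear functional on $L_{1}(\Hilbert)$ has the form $T\mapsto\Tr TA$ for a unique bounded operator $A$.
\end{enumerate}

\section{Quantum statistical decision theory}
\label{sec:qsdt}

\subsection{Quantum statistical models and loss functions}

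The parameter space $\Theta$ is a nonempty set, and the decision space $U$ is a nonempty compact metric space.

\begin{definition}
A \textit{quantum statistical model} is a map $\rho:\Theta\to L_{1}(\Hilbert)$ whose values are density operators.
A \textit{loss function} is a map $w:\Theta\times U\to[0,\infty]$ such that $w(\theta,\cdot)$ is lower semicontinuous for each $\theta$.
The triplet $(\rho,U,w)$ is a \textit{quantum statistical decision problem}.
\end{definition}

A loss that is only bounded below is reduced to this case by adding a constant.
To integrate over general priors, we will use the following condition.
\begin{enumerate}
\item[(C)] $\Theta$ is a compact metric space, $\rho$ is continuous in the trace norm, and $w$ is lower semicontinuous on $\Theta\times U$.
\end{enumerate}

\begin{remark}
\label{rem:regular}
The hypotheses of~\cite{Tanaka} imply (C).
There $\Theta$ and $w$ are as in (C), and $\rho$ is injective and \textit{regular}.
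Regularity means that for every $\epsilon>0$ there are $\delta>0$ and $Y\in L_{1}(\Hilbert)$ with $\norm{Y}_{1}<\epsilon$ such that
\[
-Y\le\rho(\theta)-\rho(\eta)\le Y\quad\text{whenever } d(\theta,\eta)<\delta.
\]
Let $P$ be the projection onto the positive spectral subspace of $D=\rho(\theta)-\rho(\eta)$.
Then $\norm{D}_{1}=\Tr PD-\Tr(I-P)D\le\Tr Y<\epsilon$, so a regular model is continuous.
\end{remark}

\subsection{POVMs and weak topology}

A \textit{POVM} $\Mre$ assigns a bounded operator $M(B)$ to each Borel set $B\subseteq U$, in such a way that $B\mapsto\langle\psi,M(B)\psi\rangle$ is a measure of total mass $\norm{\psi}^{2}$ for every $\psi\in\Hilbert$.
By polarization, this amounts to the usual requirements of positivity, weak countable additivity and $M(U)=I$.
The POVMs form a convex set $\povm$.
For a positive $T\in L_{1}(\Hilbert)$, the spectral decomposition of $T$ shows that
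\[
\mu_{T,\Mre}(B):=\Tr TM(B)
\]
is a measure of total mass $\Tr T$.
We use the same topology as~\cite{Holevo1976,Tanaka}.

\begin{definition}
The \textit{weak topology} on $\povm$ is the weakest one that makes $\Mre\mapsto\mu_{T,\Mre}[f]$ continuous for all positive $T\in L_{1}(\Hilbert)$ and all $f\in C(U)$.
\end{definition}

\begin{lemma}[Holevo~\cite{Holevo1976}]
\label{lem:compact}
$\povm$ is compact.
\end{lemma}

\begin{proof}
Consider all families $(\mu_{T})$, indexed by the positive $T\in L_{1}(\Hilbert)$, in which $\mu_{T}$ is a measure on $U$ of mass $\Tr T$.
They form a compact product space by (F1) and (F2).
The topology of $\povm$ is induced by the map $\Mre\mapsto(\mu_{T,\Mre})$ into this space, so it suffices to show that the image is closed.
Every family in the image satisfies
\begin{equation}
\label{eq:linear}
\mu_{sS+tT}=s\mu_{S}+t\mu_{T}\qquad(s,t\ge0,\ S,T\ge0).
\end{equation}
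These equations define a closed set, because they can be tested against $f\in C(U)$.

Conversely, let a family satisfy~\eqref{eq:linear}, and fix a Borel set $B$.
By~\eqref{eq:linear}, the map $T\mapsto\mu_{T}(B)$ extends linearly from the positive operators to their span $L_{1}(\Hilbert)$.
The extension is bounded since $0\le\mu_{T}(B)\le\Tr T$.
By (F4), $\mu_{T}(B)=\Tr TM(B)$ for a bounded operator $M(B)$.
Taking $T=|\psi\rangle\langle\psi|$ shows that $\Mre$ is a POVM, so the family lies in the image.
\end{proof}

The second half of this proof is the familiar identification of POVMs with affine maps from states to probability distributions~\cite{Holevo1982}.

\subsection{Risk functions and optimality}

\begin{definition}
The \textit{risk function} of $\Mre$ and its \textit{average risk} under a prior $\pi$ are
\[
R_{\Mre}(\theta):=\mu_{\rho(\theta),\Mre}[w(\theta,\cdot)],\qquad
r_{\Mre}(\pi):=\int R_{\Mre}(\theta)\,\pi(\rmd\theta).
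\]
Within a class $\class\subseteq\povm$, a POVM is \textit{minimax} if it minimizes $\sup_{\theta}R_{\Mre}(\theta)$, and \textit{Bayes} with respect to $\pi$ if it minimizes $r_{\Mre}(\pi)$.
\end{definition}

As usual, $0\cdot\infty=0$.
The average risk is always defined on the set $\pfin$ of finitely supported priors.
Under (C) it is defined on the set $\ptheta$ of all Borel priors, by the following estimate (cf.~\cite[Lemma~3(i)]{Tanaka}).

\begin{lemma}
\label{lem:borel}
Under (C), every $R_{\Mre}$ is Borel measurable.
It is continuous if $w\in C(\Theta\times U)$.
\end{lemma}

\begin{proof}
Let $w\in C(\Theta\times U)$.
Since $\pm(\rho(\theta)-\rho(\eta))\le|\rho(\theta)-\rho(\eta)|$, we have
\[
|R_{\Mre}(\theta)-R_{\Mre}(\eta)|
\le\sup_{u}|w(\theta,u)-w(\eta,u)|+\norm{w}_{\infty}\norm{\rho(\theta)-\rho(\eta)}_{1},
\]
which tends to $0$ as $\eta\to\theta$.
For general $w$, (F3) and monotone convergence make $R_{\Mre}$ a pointwise limit of continuous functions.
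\end{proof}

\section{Quantum minimax theorem}
\label{sec:main}

We now prove the main result.
By Remark~\ref{rem:regular}, it contains Theorems~2 and~3 and Corollaries~4 and~5 of~\cite{Tanaka}.
We write $x_{+}=\max\{x,0\}$.
The function $x\mapsto x_{+}^{2}$ is differentiable on $\real$, with derivative $2x_{+}$.

\begin{theorem}
\label{theo:main}
For every quantum statistical decision problem and every nonempty closed convex set $\class\subseteq\povm$,
\begin{equation}
\label{eq:main}
\inf_{\Mre\in\class}\sup_{\theta\in\Theta}R_{\Mre}(\theta)
=\sup_{\pi\in\pfin}\inf_{\Mre\in\class}r_{\Mre}(\pi),
\end{equation}
and $\class$ contains a minimax POVM.
Under (C), the equality also holds with $\ptheta$ in place of $\pfin$.
\end{theorem}

\begin{proof}
Let $V\in[0,\infty]$ be the right-hand side of~\eqref{eq:main}.
An average never exceeds a supremum, so the left-hand side is at least $V$, and under (C) the supremum over $\ptheta$ lies between the two sides.
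All assertions therefore follow once we find $\Mre\in\class$ with $R_{\Mre}(\theta)\le V$ for every $\theta$.
We may assume $V<\infty$.

By (F3) and monotone convergence, it is enough to satisfy all the constraints
\begin{equation}
\label{eq:constraints}
g_{\theta,f}(\Mre):=\mu_{\rho(\theta),\Mre}[f]-V\le0
\qquad\bigl(\theta\in\Theta,\ f\in C(U),\ f\le w(\theta,\cdot)\bigr).
\end{equation}
Each $g_{\theta,f}$ is real-valued, affine and continuous, and $\class$ is compact by Lemma~\ref{lem:compact}.
By the finite intersection property, we need only satisfy any finitely many constraints, say $g_{i}:=g_{\theta_{i},f_{i}}\le0$ for $i=1,\dots,n$.
The $\theta_{i}$ need not be distinct.

Let $\Mre$ minimize the continuous function $\sum_{i}(g_{i})_{+}^{2}$ on $\class$, and put $a_{i}:=g_{i}(\Mre)_{+}$.
For any $\Nre\in\class$, the derivative of this function along the segment $(1-t)\Mre+t\Nre$ is nonnegative at $t=0$.
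That is, $2\sum_{i}a_{i}\{g_{i}(\Nre)-g_{i}(\Mre)\}\ge0$.
Since $a_{i}g_{i}(\Mre)=a_{i}^{2}$, we obtain
\begin{equation}
\label{eq:key}
\sum_{i}a_{i}^{2}\le\sum_{i}a_{i}g_{i}(\Nre)\le\sum_{i}a_{i}\{R_{\Nre}(\theta_{i})-V\},
\qquad\forall\Nre\in\class.
\end{equation}
If $a:=\sum_{i}a_{i}$ were positive, then by~\eqref{eq:key} the prior $\pi=a^{-1}\sum_{i}a_{i}\delta_{\theta_{i}}$ would satisfy
\[
\inf_{\Nre\in\class}r_{\Nre}(\pi)\ge V+a^{-1}\sum_{i}a_{i}^{2}>V,
\]
contrary to the definition of $V$.
Hence every $a_{i}$ is zero, and $g_{i}(\Mre)\le0$ for all $i$.
\end{proof}

\begin{remark}
The constant $V$ may be replaced by any function $v:\Theta\to\real$ such that $\inf_{\Mre\in\class}r_{\Mre}(\pi)\le\int v\,\rmd\pi$ for all $\pi\in\pfin$.
With $v(\theta)$ in~\eqref{eq:constraints} and $v(\theta_{i})$ in~\eqref{eq:key}, the same proof gives $\Mre\in\class$ with $R_{\Mre}\le v$.
This recovers Theorem~1 of~\cite{Tanaka}.
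\end{remark}

Let us compare the proof with the other available arguments.
Finite-dimensional cases were treated by Hirota and Ikehara~\cite{HI}, by D'Ariano, Sacchi and Kahn~\cite{DSK} through Lagrange duality, and recently by Fujiki and Tanaka~\cite{FT} through Sion's theorem~\cite{Sion}.
The existence of minimax POVMs, as distinct from the equality, goes back to Bogomolov~\cite{Bogomolov}.
In the generality considered here, the only earlier proof that we know is the one in~\cite{Tanaka}.
Of that proof we keep Lemma~\ref{lem:compact}, which is quoted there, and the estimate in Lemma~\ref{lem:borel}, which serves in Theorem~\ref{theo:main} only to give the integrals a meaning.
We do without the operator domination lemmas, the equicontinuity, the compactness in $C(\Theta)$, Le~Cam's comparison theorem and the separate treatment of continuous losses.

One could also shorten~\cite{Tanaka} by quoting a general minimax theorem~\cite{Fan1953,Sion}, or Fan's theorem on systems of convex inequalities~\cite{Fan1957}, which applies to~\eqref{eq:constraints}.
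Such a proof still uses Lemma~\ref{lem:compact} and the approximation (F3), and it leaves the construction of the prior to the quoted theorem.
Above, that construction is the single inequality~\eqref{eq:key}.
Infinite risks need no separate argument, because we minimize only real-valued functions and the true risk enters only as an upper bound.

\section{Least favorable priors}
\label{sec:lfp}

In this section we assume (C) and fix a nonempty closed convex set $\class\subseteq\povm$.
Let $V$ be the common value in Theorem~\ref{theo:main}.

\begin{definition}
A prior $\pi\in\ptheta$ is \textit{least favorable} if $\inf_{\Mre\in\class}r_{\Mre}(\pi)=V$.
\end{definition}

For completeness, we derive Theorem~6 of~\cite{Tanaka} and its corollaries, now without regularity.
As in that paper, the tool is the compactness of $\ptheta$.

\begin{theorem}
\label{theo:lfp}
If $w\in C(\Theta\times U)$, a least favorable prior exists.
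Every minimax POVM is Bayes with respect to every least favorable prior.
In particular, if such a prior has only one Bayes POVM, that POVM is minimax.
\end{theorem}

\begin{proof}
Choose priors $\pi_{k}$ with $\inf_{\Mre\in\class}r_{\Mre}(\pi_{k})\to V$.
By (F2), after passing to a subsequence, they converge weakly to a prior $\pi$.
By Lemma~\ref{lem:borel}, $r_{\Mre}(\pi)=\lim_{k}r_{\Mre}(\pi_{k})\ge V$ for every $\Mre\in\class$.
Thus $\pi$ is least favorable.

If $\pi$ is any least favorable prior and $\Mre_{*}$ is minimax, Theorem~\ref{theo:main} gives
\[
r_{\Mre_{*}}(\pi)\le\sup_{\theta}R_{\Mre_{*}}(\theta)=V=\inf_{\Mre\in\class}r_{\Mre}(\pi),
\]
so $\Mre_{*}$ is Bayes.
The last assertion follows because a minimax POVM exists.
\end{proof}

For a loss that is only lower semicontinuous, a least favorable prior need not exist~\cite[Example~3]{Tanaka}.

\section{Concluding remarks}

The quantum structure enters the equality~\eqref{eq:main} at one point, Lemma~\ref{lem:compact}, where a limit of measurements is recognized as a measurement.
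The rest is the first-order condition of a least-squares problem.
This explains why any closed convex class of measurements is allowed: closedness provides the minimizers, and convexity provides the segments along which we differentiate.
Assumptions on the dependence on $\theta$ are used only to integrate over general priors and to find a least favorable one.

\appendix

\section{A continuous model that is not regular}

This example is not used in the proofs.
It shows that dropping regularity matters already in phase estimation.
Let $\Theta$ be the unit circle in the complex plane, let $e_{0},e_{1},\dots$ be the photon number basis, and put
\[
\rho(\theta)=|\psi_{\theta}\rangle\langle\psi_{\theta}|,\qquad
\psi_{\theta}=\sum_{n\ge2}c_{n}\theta^{n}e_{n},\qquad
c_{n}=\frac{c}{n\log n},
\]
where $c>0$ normalizes $\psi_{\theta}$.
The model is continuous by dominated convergence, so Theorems~\ref{theo:main} and~\ref{theo:lfp} apply to it.
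Its mean photon number $\sum_{n}nc_{n}^{2}$ is finite.

Suppose that it were regular, and take $\delta$ and $Y$ as in Remark~\ref{rem:regular} for $\epsilon=1$.
For a fixed large $k$, every point of the circle can be reached from $1$ in $k$ steps shorter than $\delta$.
Hence $\rho(\theta)\le Z:=\rho(1)+kY$ for all $\theta$.
With $\phi_{\theta}=\sum_{n=2}^{m}\theta^{n}e_{n}$, this gives
\[
\Bigl(\sum_{n=2}^{m}c_{n}\Bigr)^{2}
=\langle\phi_{\theta},\rho(\theta)\phi_{\theta}\rangle
\le\langle\phi_{\theta},Z\phi_{\theta}\rangle.
\]
The average of the right-hand side over the circle is $\sum_{n=2}^{m}\langle e_{n},Ze_{n}\rangle\le\Tr Z<\infty$.
Since $\sum_{n}c_{n}$ diverges, we reach a contradiction as $m\to\infty$.

\begin{thebibliography}{99}

\bibitem{AB}
C.~D.~Aliprantis and K.~C.~Border, \textit{Infinite Dimensional Analysis}, 3rd ed., Springer, 2006.

\bibitem{Bogomolov}
N.~A.~Bogomolov, Minimax measurements in a general statistical decision theory, \textit{Theory Probab. Appl.} \textbf{26} (1982), 787--795.

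\bibitem{BvN}
G.~W.~Brown and J.~von~Neumann, Solutions of games by differential equations, in \textit{Contributions to the Theory of Games I}, Princeton University Press, 1950, 73--79.

\bibitem{Calder}
J.~Calder, An elementary proof of a minimax theorem, arXiv:2511.19416 (2025).

\bibitem{DSK}
G.~M.~D'Ariano, M.~F.~Sacchi and J.~Kahn, Minimax quantum state discrimination, arXiv:quant-ph/0504048 (2005).

\bibitem{Fan1953}
K.~Fan, Minimax theorems, \textit{Proc. Nat. Acad. Sci. USA} \textbf{39} (1953), 42--47.

\bibitem{Fan1957}
K.~Fan, Existence theorems and extreme solutions for inequalities concerning convex functions or linear transformations, \textit{Math. Z.} \textbf{68} (1957), 205--216.

\bibitem{FT}
D.~Fujiki and F.~Tanaka, Robust multi-hypothesis quantum-state discrimination under unknown common unitary perturbations via least favorable priors, arXiv:2609.04020 (2026).

\bibitem{HI}
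O.~Hirota and S.~Ikehara, Minimax strategy in the quantum detection theory and its application to optical communications, \textit{Trans. IECE Japan} \textbf{E65} (1982), 627--633.

\bibitem{Holevo1973}
A.~S.~Holevo, Statistical decision theory for quantum systems, \textit{J. Multivariate Anal.} \textbf{3} (1973), 337--394.

\bibitem{Holevo1976}
A.~S.~Holevo, Investigations in the general theory of statistical decisions, \textit{Trudy Mat. Inst. Steklov.} \textbf{124} (1976).

\bibitem{Holevo1982}
A.~S.~Holevo, \textit{Probabilistic and Statistical Aspects of Quantum Theory}, North-Holland, 1982.

\bibitem{LeCam1964}
L.~Le~Cam, Sufficiency and approximate sufficiency, \textit{Ann. Math. Statist.} \textbf{35} (1964), 1419--1455.

\bibitem{LeCam1986}
L.~Le~Cam, \textit{Asymptotic Methods in Statistical Decision Theory}, Springer, 1986.

\bibitem{Nikaido}
H.~Nikaid\^{o}, On a method of proof for the minimax theorem, \textit{Proc. Amer. Math. Soc.} \textbf{10} (1959), 205--212.

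\bibitem{RS}
M.~Reed and B.~Simon, \textit{Methods of Modern Mathematical Physics I: Functional Analysis}, revised ed., Academic Press, 1980.

\bibitem{Sion}
M.~Sion, On general minimax theorems, \textit{Pacific J. Math.} \textbf{8} (1958), 171--176.

\bibitem{Tanaka}
F.~Tanaka, Quantum minimax theorem, arXiv:1410.3639 (2014).

\bibitem{Wald}
A.~Wald, \textit{Statistical Decision Functions}, Wiley, 1950.

\end{thebibliography}

\end{document}
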